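\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\GI}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the quantitative relations among\\ causality measures for pulse-output signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal connectivity in a network is commonly inferred from time-delayed correlation, time-delayed mutual information, Granger causality, or transfer entropy. Tian, Chen, Li, McLaughlin, and Zhou established four asymptotic relations among these measures for pulse signals, such as spike trains. Here we give a short, self-contained proof of all four, under the same hypotheses and for arbitrary history lengths and delays. We write transfer entropy and Granger causality as differences of a dependence measure between two blocks of time bins. To the required accuracy, this measure is a sum over pairs of bins, so the history of the target drops out on subtraction. A single inequality replaces the eleven expansions in the original treatment of transfer entropy. No higher-order term is discarded, and the remainders are uniform as the dependence between the signals tends to zero.
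\end{abstract}

\section*{Introduction}

The connections of a network are often harder to observe than the activity of its nodes, and are therefore inferred from recorded time series. Four statistics are widely used for this purpose. The time-delayed correlation coefficient (TDCC) and time-delayed mutual information (TDMI) compare one sample of the target with one earlier sample of the source. Granger causality (GC) \cite{Granger} and transfer entropy (TE) \cite{Schreiber} ask how much the past of the source adds to the past of the target. It is known that GC is twice TE for Gaussian variables \cite{BBS}, and to leading order for weakly coupled Ising models \cite{PS}. For networks with pulse output, Tian, Chen, Li, McLaughlin, and Zhou related all four measures to one another \cite[Theorems 1--4]{Tian}. Their work later appeared as \cite{TianPNAS}. Our comparisons refer to the text of \cite{Tian}, and we know of no independent proof.

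Two features of their derivation invite another look. First, the relation between TE and TDMI rests on a long calculation. The difference is split according to the pulse pattern, eleven expressions are expanded to third order in the bin width $\Delta t$, and their leading terms are found to cancel \cite[SI Text 1D]{Tian}. Second, some error terms are dropped as being of higher order. These are terms $O(\Delta t^4)$ in the second and third relations and a term $O(\Delta t^3)$ in the fourth. Since the stated remainders vanish with the dependence between the signals, such terms need further control when that dependence is weak.

In this work, we avoid both issues by removing the conditioning before making any approximation. By the chain rule, TE is a difference of two mutual informations. Each is a sum of nonnegative terms, and only the terms in which both nodes fire are significant. GC is treated in parallel, with determinants in place of probabilities. The tools are classical. Expansions of information in the bin width, with normalized pair correlations as coefficients, appear in \cite{Panzeri,Roudi}. The determinant form of GC underlies \cite{Geweke,BBS}. The trace formula for $\chi^2$ in our last proof goes back to Pearson and Hirschfeld \cite{Pearson,Hirschfeld}, and we rederive it. From \cite{Tian} we keep two ideas: a Taylor expansion for the first relation, and the smallness of autocorrelations for the second.

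\section*{Results}

\subsection*{Concepts and hypotheses for TDCC, TDMI, GC, and TE}

The pulses of two nodes $X$ and $Y$ are recorded in bins of width $\Delta t$ as jointly stationary series $x_n,y_n\in\{0,1\}$. Put $p_x=p(x_n=1)$ and $\sigma_x^2=p_x(1-p_x)$, and likewise for $Y$. The dependence at lag $i$ is
\[
\Delta p_i=\frac{p(x_n=1,\,y_{n-i}=1)}{p_xp_y}-1,
\qquad\text{so that}\qquad
\cov(x_s,y_t)=p_xp_y\,\Delta p_{s-t}.
\]
For history lengths $k,l\ge1$ and a delay $m\ge1$, define the blocks
\[
x^-=(x_n,\dots,x_{n-k+1}),\qquad x^+=(x_{n+1},x^-),\qquad y^-=(y_{n+1-m},\dots,y_{n+2-m-l}).
\]
Let $\MI(U;V)=\sum_{u,v}p(u,v)\log\frac{p(u,v)}{p(u)p(v)}$ denote mutual information, with natural logarithms and $0\log0=0$. Then TDCC, TDMI, GC, and TE are
\begin{align*}
C(X,Y;i)&=\frac{\cov(x_n,y_{n-i})}{\sigma_x\sigma_y},
& I(X,Y;i)&=\MI(x_n;y_{n-i}),\\
G_{Y\to X}(k,l;m)&=\log\frac{\Var(\epsilon)}{\Var(\eta)},
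& T_{Y\to X}(k,l;m)&=\mathbb{E}\log\frac{p(x_{n+1}\mid x^-,y^-)}{p(x_{n+1}\mid x^-)}.
\end{align*}
Here $\epsilon$ and $\eta$ are the residuals of the least-squares regressions, with intercept, of $x_{n+1}$ on $x^-$ and on $(x^-,y^-)$, respectively.

We express the remainders through the largest dependence between a bin of $x^+$ and a bin of $y^-$,
\[
\delta=\max_{m-k\le i\le m+l-1}|\Delta p_i|.
\]
In \cite[SI Text 1C, 1D]{Tian}, all these $\Delta p_i$ are taken to be $O(\Delta p_m)$. Under that convention $\delta=O(|\Delta p_m|)$, and Theorems 1--4 below are exactly Theorems 1--4 of \cite{Tian}. The regime used there is the following.
\begin{itemize}
\item[(H1)] $p_x=r_x\Delta t$ and $p_y=r_y\Delta t$, with fixed rates $r_x,r_y>0$.
\item[(H2)] For two distinct bins of $x^+$, or two distinct bins of $y^-$, the probability that both contain a pulse is $O(\Delta t^2)$.
\item[(H3)] $\delta$ stays bounded as $\Delta t\to0$. It need not be small.
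\end{itemize}
Condition (H2) follows from the assumption in \cite[SI Text 1C]{Tian} that the firing rate $g_x(t)$ at time $t$ after a pulse is bounded. Indeed, the probability in question is then at most $r_x(\sup g_x)\Delta t^2$, and likewise for $Y$. As in \cite{Tian}, Theorems 3 and 4 also assume a refractory condition.
\begin{itemize}
\item[(R)] Almost surely, each of $x^+$ and $y^-$ has at most one nonzero entry.
\end{itemize}

We assume (H1)--(H3) throughout and take $\Delta t$ sufficiently small, in particular so that $(k+1)p_x\le\frac12$ and $lp_y\le\frac12$. The threshold for $\Delta t$ and all constants in $O(\cdot)$ depend only on $k,l,r_x,r_y$ and the bounds in (H2) and (H3). For matrices, $O(\cdot)$ is meant entrywise.

\subsection*{Relation between TDMI and TDCC}

For $z\ge-1$, let
\[
\varphi(z)=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-\theta}{1+\theta z}\,d\theta .
\]
The second expression is Taylor's formula, as $\varphi''(z)=1/(1+z)$. It also gives $\varphi(z)-z^2/2=-z^3\int_0^1\theta\,\frac{1-\theta}{1+\theta z}\,d\theta$. The fraction under the integral lies in $[0,1]$, so
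\begin{equation}\label{eq:phi}
0\le\varphi(z)\le z^2,\qquad |2\varphi(z)-z^2|\le|z|^3 .
\end{equation}
For finite-valued $U$ and $V$, put $w_{uv}=p(u)p(v)$ and $d_{uv}=p(u,v)-w_{uv}$. Since the $d_{uv}$ sum to zero,
\begin{equation}\label{eq:cells}
\MI(U;V)=\sum_{u,v}w_{uv}\,\varphi(d_{uv}/w_{uv}).
\end{equation}
Writing $\chi^2(U;V)=\sum_{u,v}d_{uv}^2/w_{uv}$, we obtain from Eq.~\ref{eq:phi}
\begin{equation}\label{eq:chi}
\bigl|2\MI(U;V)-\chi^2(U;V)\bigr|\le\sum_{u,v}\frac{|d_{uv}|^3}{w_{uv}^2}.
\end{equation}

\begin{thm}
TDMI and TDCC satisfy
\[
I(X,Y;m)=\tfrac12\,C^2(X,Y;m)+O(\Delta t^2|\Delta p_m|^3).
\]
\end{thm}

\begin{proof}
Take $U=x_n$ and $V=y_{n-m}$. Each of the four $d_{uv}$ equals $\pm\cov(U,V)=\pm p_xp_y\Delta p_m$, and $\sum_{u,v}1/w_{uv}=1/(\sigma_x^2\sigma_y^2)$. Hence $\chi^2(U;V)=C^2(X,Y;m)$. Since $w_{uv}\ge p_xp_y$, the right side of Eq.~\ref{eq:chi} is at most $4p_xp_y|\Delta p_m|^3$.
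\end{proof}

\subsection*{Relation between GC and TDCC}

Let $\Sigma_U$ be the covariance matrix of a vector $U$. By (H1)--(H3), the correlation matrix of $(x^+,y^-)$ is $\Id+O(\Delta t)$, so all matrices $\Sigma$ below are invertible. Define
\[
\GI(U;V)=\log\frac{\det\Sigma_U\,\det\Sigma_V}{\det\Sigma_{(U,V)}}.
\]
A residual variance is a Schur complement, so $\Var(\epsilon)=\det\Sigma_{x^+}/\det\Sigma_{x^-}$ and $\Var(\eta)=\det\Sigma_{(x^+,y^-)}/\det\Sigma_{(x^-,y^-)}$. Therefore
\begin{equation}\label{eq:Gchain}
G_{Y\to X}(k,l;m)=\GI(x^+;y^-)-\GI(x^-;y^-).
\end{equation}
From now on, $\sum_{s,t}$ runs over the entries $x_s$ of $U$ and $y_t$ of $V$.

\begin{thm}
GC and TDCC satisfy
\[
G_{Y\to X}(k,l;m)=\sum_{i=m}^{m+l-1}C^2(X,Y;i)+O(\Delta t^3\delta^2).
\]
\end{thm}

\begin{proof}
Let $U$ be $x^+$ or $x^-$, let $V=y^-$, and set
\[
D=\cov(U,V)=O(\Delta t^2\delta),\qquad M=\Sigma_V^{-1}D^{\top}\Sigma_U^{-1}D .
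\]
Since $\Sigma_U^{-1}=\sigma_x^{-2}(\Id+O(\Delta t))$ and $\Sigma_V^{-1}=\sigma_y^{-2}(\Id+O(\Delta t))$, we have
\[
M=\frac{D^{\top}D}{\sigma_x^2\sigma_y^2}+O(\Delta t^3\delta^2)=O(\Delta t^2\delta^2).
\]
The Schur formula $\det\Sigma_{(U,V)}=\det\Sigma_U\det(\Sigma_V-D^\top\Sigma_U^{-1}D)$ now gives
\begin{equation}\label{eq:trace}
\GI(U;V)=-\log\det(\Id-M)=\tr M+O(\Delta t^4\delta^4).
\end{equation}
Thus $\GI(U;V)=\sum_{s,t}C^2(X,Y;s-t)+O(\Delta t^3\delta^2)$. In the difference in Eq.~\ref{eq:Gchain}, only the terms with $s=n+1$ remain, and their lags are $m,\dots,m+l-1$.
\end{proof}

\subsection*{Relation between TE and TDMI}

By Bayes' rule, the ratio in the definition of TE equals $p(y^-\mid x^+)/p(y^-\mid x^-)$. This gives the chain rule
\begin{equation}\label{eq:Tchain}
T_{Y\to X}(k,l;m)=\MI(x^+;y^-)-\MI(x^-;y^-).
\end{equation}

\begin{thm}
Under \textup{(R)}, TE and TDMI satisfy
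\[
T_{Y\to X}(k,l;m)=\sum_{i=m}^{m+l-1}I(X,Y;i)+O(\Delta t^3\delta^2).
\]
\end{thm}

\begin{proof}
Let $U$ and $V$ be any nonempty subvectors of $x^+$ and $y^-$, respectively. By (R), a value $u$ of $U$ is either a coordinate vector or zero. The indicator of $\{U=u\}$ is accordingly a single $x_s$ or $1-\sum_s x_s$. Up to an additive constant it is $a_u^\top U$, where $a_u=u$ for $u\ne0$, $a_0=-\one$, and $\one$ is the all-ones vector. Define $b_v$ for $V$ in the same way. As $d_{uv}$ is the covariance of the indicators of $\{U=u\}$ and $\{V=v\}$,
\begin{equation}\label{eq:d}
d_{uv}=a_u^\top D\,b_v=O(\Delta t^2\delta),\qquad\text{where } D=\cov(U,V).
\end{equation}

Now consider the terms of Eq.~\ref{eq:cells}. If $u=0$ or $v=0$, then $w_{uv}\ge\frac12\min(p_x,p_y)$, and Eq.~\ref{eq:phi} places the term between $0$ and $d_{uv}^2/w_{uv}=O(\Delta t^3\delta^2)$. Every other term corresponds to an event $\{x_s=y_t=1\}$, for which $w_{uv}=p_xp_y$ and $d_{uv}/w_{uv}=\Delta p_{s-t}$. Hence
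\begin{equation}\label{eq:pairs}
\MI(U;V)=p_xp_y\sum_{s,t}\varphi(\Delta p_{s-t})+O(\Delta t^3\delta^2).
\end{equation}
In the difference in Eq.~\ref{eq:Tchain}, again only the terms with $s=n+1$ remain:
\begin{equation}\label{eq:TE}
T_{Y\to X}(k,l;m)=\sum_{i=m}^{m+l-1}p_xp_y\,\varphi(\Delta p_i)+O(\Delta t^3\delta^2).
\end{equation}
By Eq.~\ref{eq:pairs} with $U=x_{n+1}$ and $V=y_{n+1-i}$, the summand with index $i$ is $I(X,Y;i)+O(\Delta t^3\delta^2)$.
\end{proof}

\subsection*{Relation between GC and TE}

Theorems 1--3 give $G_{Y\to X}=2T_{Y\to X}+O(\Delta t^2\delta^3)+O(\Delta t^3\delta^2)$ at once. This is the argument of \cite[SI Text 1E]{Tian}, where the last term is dropped. That term is the larger of the two when $\delta\ll\Delta t$, so we give a direct argument in which it does not arise.

\begin{thm}
Under \textup{(R)}, GC and TE satisfy
\[
G_{Y\to X}(k,l;m)=2\,T_{Y\to X}(k,l;m)+O(\Delta t^2\delta^3).
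\]
\end{thm}

\begin{proof}
Let $U$ be $x^+$ or $x^-$, and let $V=y^-$. By (R), $\Sigma_U=p_x\Id-p_x^2\one\one^\top$ and $p(U=0)=1-p_x\one^\top\one$. Multiplying out confirms that
\[
\Sigma_U^{-1}=\frac{\Id}{p_x}+\frac{\one\one^\top}{p(U=0)}=\sum_u\frac{a_ua_u^\top}{p(u)},
\qquad\text{and likewise}\qquad
\Sigma_V^{-1}=\sum_v\frac{b_vb_v^\top}{p(v)} .
\]
By Eq.~\ref{eq:d}, it follows that
\[
\tr M=\sum_{u,v}\frac{(a_u^\top D\,b_v)^2}{w_{uv}}=\chi^2(U;V).
\]
Since $d_{uv}=O(\Delta t^2\delta)$ and $w_{uv}\ge p_xp_y$, the right side of Eq.~\ref{eq:chi} is $O(\Delta t^2\delta^3)$. Together with Eq.~\ref{eq:trace}, this yields $\GI(U;V)=2\MI(U;V)+O(\Delta t^2\delta^3)$. The theorem follows from Eqs.~\ref{eq:Gchain} and~\ref{eq:Tchain}.
\end{proof}

\section*{Discussion}

We have derived the four relations of \cite{Tian} from the chain rule, the Schur formula, and the scalar bounds in Eq.~\ref{eq:phi}. The main saving is in Theorem 3, and it has two sources. The terms linear in $d_{uv}$ are removed exactly in Eq.~\ref{eq:cells}, so every pattern with a silent block is negligible on its own. The pairs involving the history of $X$ occur identically in both terms of Eq.~\ref{eq:Tchain}, so they never have to be expanded. This also explains why the leading terms do not depend on $k$.

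Eq.~\ref{eq:TE} expresses TE through pair statistics without assuming weak dependence. Combined with Theorem 2, it identifies the leading discrepancy under (R):
\[
G_{Y\to X}-2T_{Y\to X}=p_xp_y\sum_{i=m}^{m+l-1}\bigl(\Delta p_i^2-2\varphi(\Delta p_i)\bigr)+O(\Delta t^3\delta^2).
\]
Here $z^2-2\varphi(z)=z^3/3+O(z^4)$ near zero, which accounts for the cubic remainder in Theorem 4.

Finally, the lags other than $m$ must be controlled, either through $\delta$ or through the convention of \cite{Tian}. Suppose that $k=l=1$, that (R) holds, and that $\Delta p_m=0\ne\Delta p_{m-1}$. Then
\[
p(y_{n+1-m}=1\mid x_{n+1}=1,\,x_n=0)=p_y,\qquad
p(y_{n+1-m}=1\mid x_n=0)=p_y-\frac{p_xp_y\Delta p_{m-1}}{1-p_x}.
\]
These probabilities differ, so $T_{Y\to X}>0$ although $I(X,Y;m)=0$. In this situation no remainder that vanishes with $\Delta p_m$ alone is valid.

\begin{small}
\begin{thebibliography}{99}
\bibitem{Pearson} K.~Pearson. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Philos. Mag. (5)}, 50:157--175, 1900.
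\end{thebibliography}

\end{small}

\end{document}
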